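# Incentivizing Exploration with a Pointwise Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal faces a Bayesian multi-armed bandit (MAB) with discount factor $\gamma$, and must pay myopic agents to pull any arm that does not currently look best. Frazier, Kempe, Kleinberg and Kleinberg showed that the worst-case tradeoff between reward $\rho\cdot\mathrm{OPT}$ and *expected* payment $b\cdot\mathrm{OPT}$ is the curve $\sqrt b+\sqrt{1-\rho}=\sqrt\gamma$. They asked what happens when the budget may never be exceeded.

We show that for $C(1-\gamma)^2\le b\le 1/7$, where $C$ is an absolute constant, a deterministic policy attains exactly the same curve while respecting the budget on every sample path. Both ends of this range have the right order of magnitude. For large budgets, up to order $1/(1-\gamma)$, the worst-case loss is a $\Theta(1/b)$ fraction of OPT. The budget needed to guarantee all of OPT is exactly $\max\{\gamma,\gamma^2/(1-\gamma^2)\}\cdot\mathrm{OPT}$.

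**Key words:** multi-armed bandit problems; exploration; incentives; hard budgets

## 1. INTRODUCTION

Many organizations learn about their options only through the choices of other people. A retailer learns about products from its customers, and a citizen science project learns about habitats from its volunteers. These people prefer whatever looks best today, so the organization has to pay for exploration. The money usually comes from a fixed allocation. A plan that stays within the allocation on average, but sometimes spends many times as much, cannot be carried out.

Frazier et al. [2014] modeled paid exploration as a discounted Bayesian MAB problem. In each round, a new agent pulls the arm maximizing its posterior mean plus the payment offered for it. Let OPT be the expected discounted reward of a principal who can pull the arms herself. A pair $(\rho,b)$ is *achievable* if every instance has a policy with expected discounted reward at least $\rho\cdot\mathrm{OPT}$ and expected discounted payment at most $b\cdot\mathrm{OPT}$. Their main theorem says that $(\rho,b)\in[0,1]^2$ is achievable if $\sqrt b+\sqrt{1-\rho}>\sqrt\gamma$, and is not achievable if $\sqrt b+\sqrt{1-\rho}<\sqrt\gamma$.

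The first open question in their paper concerns hard budgets. Call $(\rho,b)$ *pointwise achievable* if the same expected reward can be obtained with discounted payment at most $b\cdot\mathrm{OPT}$ with probability one. Our main result strengthens their guarantee in this way. Write $\varphi=(1+\sqrt5)/2$, and let
$$F(b)=\begin{cases}2\sqrt b-b,& b\le\varphi^{-4}\approx0.146,\\ b/(b+\varphi^{-5}),& b>\varphi^{-4}.\end{cases}$$

**THEOREM 1.1.** *There is an absolute constant $C$ such that the following hold for all $\gamma\in(0,1)$ and $b>0$.*

1. *If $C(1-\gamma)^2\le b\le1/7$, then $(\rho,b)$ is pointwise achievable if and only if $\sqrt b+\sqrt{1-\rho}\ge\sqrt\gamma$.*
2. *The pair $(\gamma F(b),b)$ is always pointwise achievable.*

*Both guarantees are attained by deterministic policies.*

Part (1) concerns patient principals, and covers rewards from order $1-\gamma$ up to about $0.61$. In this range, a hard budget costs nothing. Part (2) shows that for *every* $\gamma$ and every $b\le1/7$, a hard budget lowers the worst-case guarantee by at most $\frac54(1-\gamma)$.

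Some restriction on $b$ is necessary at both ends. Let $\rho^*(b)$ be the supremum of the $\rho$ for which $(\rho,b)$ is pointwise achievable.

**THEOREM 1.2.** *Write $\delta=1-\gamma$.*

1. *If $\gamma\ge1/2$ and $0<b\le\delta^2/8$, then $\rho^*(b)\le\delta+5(b^2/\delta)^{1/3}$.*
2. *If $1\le b\le1/(3600\delta)$, then $\frac1{6000b}\le1-\rho^*(b)\le\frac1{10b}$.*
3. *The pair $(1,b)$ is pointwise achievable if and only if $b\ge\max\{\gamma,\gamma^2/(1-\gamma^2)\}$.*

The bound in (1) lies strictly below the curve of Frazier et al. when $\sqrt b<\delta/125$. For comparison with (2) and (3), that curve reaches $\rho=1$ already at $b=\gamma$.

The proof of Theorem 1.1 has three steps. First, we build a potential function that discounts the value of the bandit for the delay a budget imposes, and that no pull decreases in expectation. Second, we explore in uninterrupted *blocks* on a single arm, separated by unpaid rounds. As a block uses up money, the arm must clear a rising bar for the block to continue. Third, we tune the potential so that its guarantee touches the curve of Frazier et al.

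### Related Work

The closest work is that of Frazier et al. [2014]. We take from it the model, the impossibility half of Theorem 1.1(1), the collapsing arms used in Section 7, and the idea of slowing exploration with myopic rounds. Their time-expanded policies choose those rounds by independent coin flips, and their Lagrangian analysis controls only expected payments. Han et al. [2015] extended this approach to agents who value money differently, again with a budget in expectation.

Chen et al. [2018] and Wang and Huang [2018] study payments with regret as the objective. Kremer et al. [2014] induce exploration by withholding information. Hard constraints appear in budgeted learning [Guha and Munagala 2007] and bandits with knapsacks [Badanidiyuru et al. 2013]. In those models, the cost of pulling an arm does not depend on what has been learned about the other arms.

Our tools come from index theory [Gittins and Jones 1974]. Lemma 2.1 is a form of Whittle's [1980] retirement formula; see also the prevailing charges of Weber [1992]. Writing the optimum as an expected maximum parallels the treatment of search by Kleinberg et al. [2016].

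## 2. DEFINITIONS AND PRELIMINARIES

There are finitely many arms. Each is an independent, publicly observed Markov chain that moves only when pulled. An arm in state $s$ has mean reward $m(s)\ge0$. A prime denotes the state after a pull. As in Frazier et al., means are martingales: $\mathbb E\,m(s')=m(s)$.

For a state vector $S=(s_i)_i$, let $m_i=m(s_i)$ and $M(S)=\max_i m_i$. Every pull satisfies $\mathbb E M(S')\ge M(S)$. Agents break ties in the principal's favor, so having arm $i$ pulled costs $M-m_i$. An empty maximum is $0$.

Throughout, $\delta=1-\gamma$, and rewards and payments in round $t\ge0$ are weighted by $\delta\gamma^t$. The optimal value in these units is $V=\delta\cdot\mathrm{OPT}$, and the budget is $bV$.

A *profile* is a convex, nonincreasing, 1-Lipschitz function on $[0,\infty)$ that is eventually zero. Every profile $f$ equals $v\mapsto\mathbb E(X-v)^+$ for a bounded random variable $X\ge0$, where $\Pr[X>v]$ is minus the right derivative of $f$ at $v$. For independent $X_i$ with profiles $f_i$, and $X_{-i}=\max_{j\ne i}X_j$,
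$$\mathbb E\max_jX_j=\mathbb E[X_{-i}+f_i(X_{-i})].\tag{1}$$

For a single arm started in state $s$, define
$$\sigma_s(g)=\sup_\tau\mathbb E\sum_{t<\tau}\delta\gamma^t(m(s_t)-g),$$
where $0\le\tau\le\infty$ ranges over stopping times. This function is convex, nonincreasing and 1-Lipschitz, with $\sigma_s(0)=m(s)$ and $\sigma_s(g)\ge m(s)-g$. Bellman's equation reads
$$\sigma_s(g)=\max\{0,\ \delta(m(s)-g)+\gamma\,\mathbb E\sigma_{s'}(g)\}.\tag{2}$$
The second term decreases in $g$ at rate at least $\delta$. Its unique zero is the *Gittins index* $G(s)$, which satisfies $m(s)\le G(s)\le m(s)/\delta$. Thus $\sigma_s(g)=0$ for $g\ge G(s)$, and
$$\gamma\,\mathbb E\sigma_{s'}(g)=\sigma_s(g)+\delta(g-m(s))\qquad\text{for }g\le G(s).\tag{3}$$
Let $Z_s$ have profile $\sigma_s$. Then $\mathbb EZ_s=m(s)$, $Z_s\le G(s)$, and $\Pr[Z_s=G(s)]\ge\delta$. Variables attached to different arms are always taken to be independent.

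**LEMMA 2.1.** *For all $s$ and $g$, $\mathbb E\sigma_{s'}(g)\ge\sigma_s(g)$. Moreover, $V(S)=\mathbb E\max_iZ_{s_i}$, and always pulling an arm of largest index is optimal.*

PROOF. The first claim is trivial for $g\ge G(s)$. Otherwise it follows from (3) and $\sigma_s(g)\ge m(s)-g$.

Let $\tilde V(S)=\mathbb E\max_iZ_{s_i}$. By (1) and (2), pulling arm $i$ gives $\tilde V(S)\ge\delta m_i+\gamma\mathbb E\tilde V(S')$. By (3), equality holds if $i$ has the largest index. Iterate this relation. The remainder vanishes because $0\le\tilde V\le\sum_im_i$, and this sum is a martingale under every policy. □

## 3. MAIN RESULT AND PROOF

We prove Theorem 1.1 from three lemmas, which are established in Sections 4–6. The case $V=0$ is trivial, so we scale rewards to make the initial optimal value $1$. The budget is then $b$.

The construction has parameters $a\ge1$, $d>0$ and $U\in(0,1]$. Define
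$$H(g)=\frac g{a+dg},\qquad e_s(v)=\mathbb E\big(Z_s-v(a+dZ_s)\big)^+,\qquad f_s(v)=\max\{m(s)-v,\ e_s(v)\}.$$
Informally, exploration at index $g$ is slowed by a factor $a+dg$, and so is worth $H(g)$.

The function $f_s$ is convex, nonincreasing and eventually zero. It is 1-Lipschitz because $f_s(0)=m(s)$ and $f_s(v)\ge m(s)-v$. Let $W_s$ have profile $f_s$, and set
$$\Phi(S)=\mathbb E\max_iW_{s_i}.$$

**LEMMA 3.1.**

1. *$W_s\le\max\{m(s),H(G(s))\}$, and $M\le\Phi\le\sum_im_i$.*
2. *Every pull satisfies $\mathbb E\Phi(S')\ge\Phi(S)$.*
3. *$\Phi(S)\ge H(V(S))$.*

**The policy.** We maintain a *reserve* $z$, initially $1$. At each decision point, let $i$ be an arm of largest index, and put
$$g=G(s_i),\qquad w=H(g),\qquad x=\max_{j\ne i}m_j.$$

If $z\le\gamma$ or $M\ge w$, we offer nothing for one round and replace $z$ by $\min\{1,z/\gamma\}$.

Otherwise we run a *block* of consecutive pulls of arm $i$, during which $g,w,x$ stay fixed. Count time from the start of the block, and let $y_t$ be the mean of arm $i$. Pull $t$ costs $c_t=(x-y_t)^+$, and we update the reserve by
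$$z_{t+1}=\frac{z_t-\delta\kappa_t}\gamma,\qquad \kappa_t=\begin{cases}\max\{1,c_t/b\},&c_t>0,\\ z_t,&c_t=0.\end{cases}\tag{4}$$

- If $c_0=0$ or $w-x\le(az_1-1)b$, the block is *short* and consists of one pull. This can be tested before the pull.
- Otherwise the block is *long*. It ends at the first time $t\ge1$ at which the index of arm $i$ is below the *bar*
$$\ell_t=g\,(1-U+Uz_0/z_t).$$

We call a long block *safe* if, for every $y\in[\delta g,x)$ and $\kappa=\max\{1,(x-y)/b\}$,
$$\kappa y<Uz_0g\tag{5}$$
and
$$g-x-\kappa(w-x)\ \ge\ U(\kappa-z_0)\,\frac{y-\delta g}{z_0-\delta\kappa}.\tag{6}$$
The denominator in (6) is positive whenever (5) holds.

Our potential function is $\Psi=(1-z)M+z\Phi$.

**LEMMA 3.2.** *In a block that is short or safe, the reserve is positive and nonincreasing. If $\tau\le\infty$ is the length of the block, then*
$$\mathbb E\Big[\sum_{t<\tau}\delta\gamma^ty_t+\gamma^\tau\Psi_\tau\Big]\ge\Psi_0,$$
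*where the last term is $0$ when $\tau=\infty$.*

**LEMMA 3.3.** *For all $\gamma$ and $b>0$, there are parameters with $H(1)=\gamma F(b)$ for which every long block is safe. If $C(1-\gamma)^2\le b\le1/7$, there are such parameters with $H(1)=1-(\sqrt\gamma-\sqrt b)^2$.*

**Proof of Theorem 1.1.** A pointwise achievable pair is achievable. The "only if" claim therefore follows from the theorem of Frazier et al. quoted in Section 1.

For the positive claims, take the parameters from Lemma 3.3. Since $c_t\le\kappa_tb$, induction shows that the unspent budget before round $t$ of the whole process is at least $\gamma^tzb$. The reserve stays positive, so the budget is never exceeded.

Unpaid rounds also satisfy the inequality of Lemma 3.2. Indeed, if $z\le\gamma$, then
$$\delta M+\gamma\mathbb E\Psi'\ge\delta M+(\gamma-z)M+z\Phi=\Psi.$$
If $M\ge w$, Lemma 3.1(1) gives $\Phi=\Psi=M$, while $\mathbb E\Psi'\ge\mathbb EM'\ge M$.

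Sum these inequalities over the first $n$ decision points. The expected discounted potential that remains is at most $\gamma^n$ times the initial value of $\sum_im_i$, and so tends to $0$. Hence the expected reward is at least the initial potential $\Phi(S_0)$, which is at least $H(1)$. □

## 4. THE VALUE OF A SLOWED BANDIT: PROOF OF LEMMA 3.1

Since $Z_s\le G(s)$ and $H$ is increasing, $e_s(v)=0$ for $v\ge H(G(s))$. Together with $\mathbb EW_s=m(s)$, this proves part (1).

For $v\ge1/d$ we have $e_s(v)=0$, and for $v<1/d$,
$$e_s(v)=(1-dv)\,\sigma_s\Big(\frac{av}{1-dv}\Big).\tag{7}$$
Lemma 2.1 gives $\mathbb Ee_{s'}(v)\ge e_s(v)$, and hence $\mathbb Ef_{s'}(v)\ge f_s(v)$. Part (2) follows from Equation (1).

For part (3), write $Z_i=Z_{s_i}$ and $Z=\max_iZ_i$. Fix $v\ge0$, and let
$$p_i=\Pr[H(Z_i)>v],\qquad r_i=\mathbb E\big[(a-1+dZ_i)\,1_{H(Z_i)>v}\big].$$
Define $p$ and $r$ in the same way from $Z$. Then
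$$1-p=\prod_i(1-p_i),\qquad 0\le r\le\sum_ir_i,\qquad 1+r\le a+dV.$$

The right derivative of $f_{s_i}$ at $v$ is either $-1$ or $-(p_i+r_i)$. Therefore
$$\Pr[W_{s_i}\le v]\le(1-p_i-r_i)^+\le\frac{1-p_i}{1+r_i}.$$
Multiplying over the arms gives
$$\Pr[\max_iW_{s_i}>v]\ge1-\frac{1-p}{1+r}=\frac{p+r}{1+r}\ge\frac{\mathbb E[(a+dZ)1_{H(Z)>v}]}{a+dV}.$$
The numerator integrates over $v$ to $\mathbb E[(a+dZ)H(Z)]=\mathbb EZ=V$. Thus $\Phi\ge V/(a+dV)$. □

## 5. EXPLORING AGAINST A RISING BAR: PROOF OF LEMMA 3.2

Write $\sigma_t,e_t,f_t$ for the functions attached to arm $i$ at time $t$ of the block. We first replace the other arms' contribution to $\Phi$ by a number $v\in[0,w]$. Define
$$P_t(v)=\sum_{u<t}\delta\gamma^uy_u+\gamma^t\big[(1-z_t)M_t+z_t(v+e_t(v))\big],\qquad I(v)=\mathbb EP_\tau(v)-P_0(v).$$
Note that $M_t=y_t+c_t$, that $\sigma_0(g)=e_0(w)=0$, and that $c_t$ is a submartingale. By (4), $z_t$ is nonincreasing and $z_{t+1}$ is known at time $t$.

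As long as the reserve is positive, the discounted processes in this section have increments $O(\gamma^t(1+y_t+y_{t+1}))$. These are summable in expectation, so we may add up one-step drifts even if $\tau$ can be infinite.

**LEMMA 5.1.** *In a short block, $z_1>0$ and $I(w)\ge0$.*

PROOF. If $c_0=0$, then $z_1=z_0$. Otherwise $(az_1-1)b\ge w-x>0$. In both cases $z_1>0$.

By (3), (7) and the identity $(1-dw)g=aw$,
$$\gamma\,\mathbb Ee_1(w)=\delta(1-dw)(g-y_0)\ge\delta a(w-y_0).$$
Using (4) and $\mathbb Ec_1\ge c_0$, we obtain
$$I(w)/\delta\ge(\kappa_0-1)c_0+(az_1-\kappa_0)(w-y_0).$$
If $c_0=0$, the right side is $z_0(a-1)(w-y_0)\ge0$. Otherwise $w-y_0=c_0+(w-x)$ and $\kappa_0\le1+c_0/b$, so the right side is at least
$$\Big(az_1-1-\frac{w-x}b\Big)c_0+(az_1-1)(w-x)\ge0.\qquad\square$$

**LEMMA 5.2.** *In a safe long block, the reserve stays positive and $I(w)\ge0$.*

PROOF. Let $K=Uz_0g$, so that $\ell_t=(1-U)g+K/z_t$. At any time $t<\tau$, the index is at least $\ell_t$, so $y_t\ge\delta\ell_t\ge\delta g$. If $y_t\ge x$, the reserve does not change. If $y_t<x$, then (5) gives
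$$\delta\kappa_t\le\kappa_ty_t/\ell_t<K/\ell_t\le z_t.$$
By induction, the reserve stays positive.

Now consider
$$X_t=\sum_{u<t}\delta\gamma^uy_u+\gamma^t\big[x+z_t(w-x)+\sigma_t(\ell_t)\big].$$
We have $X_0=P_0(w)$, because $M_0=x$. We also have $X_\tau\le P_\tau(w)$, because $\sigma_\tau(\ell_\tau)=0$ when the block ends. It suffices to show that $X_t$ has nonnegative drift.

Fix $t<\tau$, and abbreviate $y=y_t$, $\kappa=\kappa_t$, $\ell=\ell_t$ and $\lambda=\ell_{t+1}/\ell\ge1$. Convexity and $\sigma_{t+1}(0)=y_{t+1}$ give
$$\sigma_{t+1}(\lambda\ell)\ge\lambda\sigma_{t+1}(\ell)-(\lambda-1)y_{t+1}.$$
Take conditional expectations and apply (3):
$$\delta y+\gamma\,\mathbb E_t\sigma_{t+1}(\lambda\ell)\ge\sigma_t(\ell)+\delta\ell-(\lambda-1)(y-\delta\ell).$$
The drift of $X_t$, divided by $\delta\gamma^t$, is therefore at least
$$\ell-x-\kappa(w-x)-\frac{\lambda-1}\delta(y-\delta\ell).\tag{8}$$
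If $y\ge x$, then $\lambda=1$ and $\kappa\le1$, so (8) is at least $\ell-w\ge0$.

Suppose that $y<x$. Holding $y$ and $\kappa$ fixed, define for $r\in[1/z_0,1/z_t]$
$$L(r)=(1-U)g+Kr,\qquad\omega(r)=\frac{Kr}{L(r)},$$
$$Q(r)=\omega(r)(\kappa r-1),\qquad Y(r)=\frac{y-\delta L(r)}{1-\delta\kappa r}.$$
At $r=1/z_t$, Equation (4) gives $1/z_{t+1}-r=\delta r(\kappa r-1)/(1-\delta\kappa r)$. Hence (8) is the value at $r=1/z_t$ of
$$L(r)-x-\kappa(w-x)-Q(r)Y(r).\tag{9}$$
Condition (6) says exactly that (9) is nonnegative at $r=1/z_0$. We finish by showing that (9) is nondecreasing in $r$.

On our interval, $Q,Y\ge0$ and $0<\omega\le1$. From $\kappa y\le K$ and $L\ge Kr$ we get $\kappa Y\le K$. Differentiating,
$$Y'=\frac{\delta(\kappa Y-K)}{1-\delta\kappa r}\le0,\qquad Q'=\omega\kappa+\omega(1-\omega)\Big(\kappa-\frac1r\Big)\le\kappa\omega(2-\omega)\le\kappa.$$
Thus $(QY)'\le\kappa Y\le K=L'$. □

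**Proof of Lemma 3.2.** We know that $I(w)\ge0$. We show next that $I(0)\ge0$. Since $e_t(0)=y_t$,
$$P_t(0)=\Big[\sum_{u<t}\delta\gamma^uy_u+\gamma^ty_t\Big]+A_tc_t,\qquad A_t=\gamma^t(1-z_t)\ge0.$$
The bracket is a martingale. Whenever $c_t>0$, we have $A_{t+1}-A_t=\delta\gamma^t(\kappa_t-1)\ge0$. So $A_tc_t$ is a submartingale, and $I(0)\ge0$.

For $v\le w$ and $t<\tau$, the index of arm $i$ is at least $g\ge av/(1-dv)$. By (3) and (7),
$$\gamma\,\mathbb E_te_{t+1}(v)=e_t(v)+\delta\big(av-(1-dv)y_t\big).$$
The drift of $P_t(v)$ is therefore $\gamma^t(z_{t+1}-z_t)e_t(v)$ plus an affine function of $v$. This is concave in $v$, because $e_t$ is convex and $z_{t+1}\le z_t$. Hence $I$ is concave, and $I\ge0$ on all of $[0,w]$.

Now $v+f_t(v)=\max\{e_t(0),\,v+e_t(v)\}$. Use $I(0)\ge0$ or $I(v)\ge0$, according to which term is larger at time $0$. This shows that $\mathbb EP_\tau(v)\ge P_0(v)$ remains true with $f_t$ in place of $e_t$.

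Finally, average over $v$ distributed as $\max_{j\ne i}W_{s_j}$. This distribution does not change during the block. It is supported on $[0,w]$, by Lemma 3.1(1) and $M_0<w$. By (1), the average of $v+f_t(v)$ is $\Phi(S_t)$, which gives the lemma. □

## 6. CHOOSING THE PARAMETERS: PROOF OF LEMMA 3.3

Both choices of parameters come from one tangency calculation, in which we also allow $\gamma=1$.

**LEMMA 6.1.** *Let $0<b<\gamma\le1$ and $\delta=1-\gamma$. Put*
$$\xi=\sqrt{\gamma b},\qquad\rho=\delta+2\xi-b,\qquad a=\frac{\delta+\xi}{\rho^2},\qquad d=\frac{\xi-b}{\rho^2}.$$
*Then $H(1)=\rho=1-(\sqrt\gamma-\sqrt b)^2$. If $a\ge1$, then for all $g\ge0$ and $\kappa\ge1$,*
$$\kappa H(g)\le g+(\kappa-1)(\delta g+\kappa b).\tag{10}$$

PROOF. The first claim follows from $a+d=1/\rho$. The right side of (10), divided by $\kappa$, is $\delta g+\gamma g/\kappa+(\kappa-1)b$.

If $\gamma g\le b$, this is nondecreasing in $\kappa$, and so is at least $g\ge H(g)$.

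If $\gamma g>b$, it is at least $\delta r^2+2\xi r-b$, where $r=\sqrt g$. We use the identity
$$(\delta r^2+2\xi r-b)(a+dr^2)-r^2=(r-1)^2\big(\delta dr^2+2d(\xi+\delta)r-ab\big).$$
At $r=\sqrt{b/\gamma}$, the left side equals $r^2(a+dr^2-1)>0$. The last factor on the right is increasing, so the left side is nonnegative for all larger $r$. This is the required bound on $H(g)$. □

**Parameters for all $\gamma$ and $b$.** Let $\theta=\sqrt b$. For $b\le\varphi^{-4}$, apply Lemma 6.1 with discount factor $1$. Its parameter $a=1/(\theta(2-\theta)^2)$ is at least $1$. We obtain a function $H_1$ with $H_1(1)=F(b)$ and
$$\kappa H_1(g)\le g+\kappa(\kappa-1)b.\tag{11}$$
At $b=\varphi^{-4}$, this function is $g/(1+g/\varphi)$. Scaling $g$ and $b$ together shows that for larger $b$, the function $H_1(g)=g/(1+\varphi^{-5}g/b)$ has the same two properties.

Take $H=\gamma H_1$ and $U=1$. Let $y,\kappa$ be as in the definition of safety, and put $c=x-y$. Since $\kappa(\kappa-1)b=(\kappa-1)c$ and $z_0>\gamma$, Inequality (11) gives
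$$g\ge c+\kappa\Big(\frac w\gamma-c\Big)\ge c+\frac{\kappa(w-c)}{z_0}\ge c+\kappa(w-x)+\frac{\kappa y}{z_0}.$$
This implies (5), and it shows that the left side of (6) is at least $(\kappa-z_0)y/z_0$. By (5), $y/z_0\ge(y-\delta g)/(z_0-\delta\kappa)$. So (6) holds as well.

**Parameters for the exact curve.** Take $a,d$ from Lemma 6.1 with the true $\gamma$, and define
$$\zeta=1-\frac\delta{\gamma db},\qquad U=\frac1\gamma\max\Big\{\frac1a,\ \frac{(1-(a\zeta-1)db)^2}{16adb}\Big\},\qquad\eta=1-\frac U{\gamma\zeta}.$$
We claim that all long blocks are safe provided that
$$a\zeta\ge1\qquad\text{and}\qquad\eta(a-1)\ge\delta.\tag{12}$$
These conditions imply $a>1$, $0<\eta<1$ and $U<1$.

We have $db\le b/\rho\le1$ and $x<w<1/d$, so every relevant $\kappa$ is at most $1/(db)$. Hence $z_0-\delta\kappa>\gamma\zeta$, and in particular $z_1>\zeta$. Because the block is long,
$$w-x>(a\zeta-1)b\ge(a\zeta-1)db\cdot w.$$
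Also $w\le g/a$ and $w^2/g=w(1-dw)/a\le1/(4ad)$. Together these bounds give
$$\kappa y\le\max\{x,\ x^2/(4b)\}\le\gamma Ug<Uz_0g,$$
which is (5).

The right side of (6) is at most $(1-\eta)(\kappa-1+\delta)(y-\delta g)$. There are two cases.

- If $\kappa-1+\delta\ge\delta/\eta$, this is at most $(\kappa-1)(y-\delta g)$. Here $\kappa>1$, so $\kappa b=x-y$. Inequality (10) then rearranges to $g-x-\kappa(w-x)\ge(\kappa-1)(y-\delta g)$.
- Otherwise (12) gives $g-w\ge(a-1)w\ge(\kappa-1+\delta)w$. The left side of (6) equals $g-w-(\kappa-1)(w-x)$, and so is at least $(\kappa-1+\delta)x$.

In both cases (6) holds, proving the claim.

It remains to check (12) when $C\delta^2\le b\le1/7$. Below, $o(1)$ tends to $0$ as $C\to\infty$, uniformly over this range. For large $C$ we have $b<\gamma$. Since $\delta/\theta=o(1)$,
$$a=\frac{1+o(1)}{\theta(2-\theta)^2},\qquad db=(1+o(1))\frac{\theta(1-\theta)}{(2-\theta)^2},\qquad\zeta=1-o(1).$$
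For $\theta^2\le1/7$ we have $\theta(2-\theta)^2<0.9945$. Thus $a\ge1.005$ and $a\zeta\ge1$ for large $C$.

Let $J=(1-\theta)/(2-\theta)^4$, so that $adb=J+o(1)$. Since $4-3\theta\le4\sqrt{1-\theta}$ for $\theta\le8/9$,
$$1\le1+\frac{\theta(1-\theta)}{(2-\theta)^2}=\frac{4-3\theta}{(2-\theta)^2}\le4\sqrt J.$$
The second term in the maximum defining $U$ is therefore at most $(1-\sqrt J/4)^2+o(1)\le(15/16)^2+o(1)$. So $U\le1/1.005+o(1)$, and $\eta\ge0.004$ for large $C$. As $\delta=o(1)$, (12) follows. □

*Remark 6.2.* We have not optimized $C$. Condition (12) can also be checked directly. For example, it holds at $\gamma=0.995$, $b=0.05$.

## 7. WHERE A POINTWISE BUDGET COSTS MORE: PROOF OF THEOREM 1.2

In this section, instances are not rescaled to have $V=1$. An arm is *constant* if its mean never changes again.

**Part (1): small budgets.** The principal must wait before she can afford a single payment, and meanwhile the price of exploration rises. Write $b=\delta^2u^3$, so that $u\le1/2$. Let $N$ be least with $\gamma^N\le u$. The instance has the following arms.

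- There are $k$ collapsing arms of mean $\delta$. When first pulled, each becomes constant $\delta/\epsilon$ with probability $\epsilon$, and constant $0$ otherwise.
- One arm is constant $\delta(1+u^2)$.
- One *rising* arm has mean $\delta(1+2u^2)$ for its first $N$ pulls. It then becomes constant $\delta(1+u)$ with probability $(1+2u^2)/(1+u)\ge1-u$, and constant $0$ otherwise.

All indices are at most $1$, so $V\le1$. Trying collapsing arms until one succeeds earns at least $\sum_{t<k}\delta\gamma^t(1-\epsilon)^t$. Hence $V\to1$ as $k\to\infty$ and $\epsilon\to0$.

In a round $t<N$, diverting the agent from the rising arm costs at least $\delta\gamma^t\cdot\delta u^2>b$. So the rising arm is pulled in all these rounds.

Afterwards, an untried collapsing arm requires a payment of at least $c$, where $c=\delta u$ if the rising arm rose and $c=\delta u^2$ otherwise. Trying it in round $t$ uses at least $\delta\gamma^tc$ of the budget. By the martingale property, the total expected reward from that arm is at most $\delta\gamma^t$. Conditioned on $c$, the collapsing arms therefore yield at most $b/c$. The other two arms yield at most $\delta(1+2u^2)+\gamma^N\delta u$. The expected reward is thus at most
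$$\delta(1+3u^2)+\frac b{\delta u}+u\cdot\frac b{\delta u^2}=\delta(1+5u^2)=\delta+5(b^2/\delta)^{1/3}.\qquad\square$$

**Part (2): large budgets.** Theorem 1.1(2) gives $1-\rho^*(b)\le\delta+\varphi^{-5}/b\le1/(10b)$.

For the other direction, let $q=1/(180b)$ and $n=\lceil1/(8\delta)\rceil$. Then $\delta\le q/20$ and $1/8\le n\delta\le1/7$. Take two identical arms of mean $3q/2$. After its first pull, an arm becomes constant $1$ with probability $q$, *slow* with probability $q$, and constant $0$ otherwise. A slow arm has mean $1/2$ for $n$ pulls. It then becomes constant $4$ with probability $1/8$, and constant $0$ otherwise. We have $V\le3q$.

Condition on the event, of probability $q$, that the arm pulled in round $0$ becomes constant $1$. An unconstrained principal can try the other arm in round $1$. If it is slow, resolving it and then keeping the better arm is worth $\frac12+\frac78\gamma^n\ge\frac54$. Her reward from round $1$ onward is therefore at least $\gamma^2(1+q/4)$.

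A budgeted principal pays $1/2$ for each pull of the slow arm. If she first knows its final value in round $T$, she has spent at least $n\delta\gamma^T/2\ge\gamma^T/16$. Hence $\gamma^T\le16bV\le48bq$. Her reward from round $1$ onward is at most
$$\gamma+q\cdot\tfrac18\cdot3\cdot48bq=\gamma+q/10.$$
Her overall loss is thus at least
$$q\,(\gamma^2q/4-\delta-q/10)\ge0.09q^2\ge V/(6000b).\qquad\square$$

**Part (3): full optimality.** For sufficiency, follow the index policy. Let $g$ be the second largest initial index. If there is only one arm, or $g=0$, no payment is ever needed.

At all times, at most one arm has index above $g$, and any such arm is the one being pulled. If $i$ is pulled and $j\ne i$, then
$$m_j-m_i\le G(s_j)-\delta G(s_i)\le\gamma G(s_j)\le\gamma g.$$
Let $x\in[\delta g,g]$ be the largest initial mean among the arms not pulled in round $0$. The payment in round $0$ is at most $x-\delta g$. So the total payment is always at most $\delta(x-\delta g)+\gamma^2g$.

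The first arm's variable $Z$ is at least $g$ with probability at least $\delta$. Lemma 2.1 therefore gives $V\ge\delta g+\gamma x$. The ratio of these two bounds is monotone in $x$. It equals $\gamma^2/(1-\gamma^2)$ at $x=\delta g$, and $\gamma$ at $x=g$. This proves sufficiency.

The necessity of $b\ge\gamma$ follows from Frazier et al. For the other bound, fix $x\in(\delta,1)$, and take two identical arms starting in a state $s$. A pull in state $s$ has three outcomes of probability $\epsilon$ each: the arm stays in $s$, becomes constant $x$, or becomes constant $\delta/\epsilon$. Otherwise it becomes constant $0$. The mean in state $s$ is $m=(\delta+\epsilon x)/(1-\epsilon)$.

For small $\epsilon$, Equation (2) gives $\sigma_s(x)\ge\delta(1-x)-\gamma\epsilon x>0$. Thus $G(s)>x$, and
$$V=2m-\mathbb E\min\{Z_1,Z_2\}\le2m-\delta^2x.$$
When one arm is constant $x$ and the other is in state $s$, pulling the constant arm loses $\delta\sigma_s(x)>0$. An optimal policy must therefore pay $x-m$ for the other arm. For every $N$, this situation persists through rounds $1,\dots,N$ with positive probability. Hence $bV\ge\gamma(x-m)$. Letting $\epsilon\to0$ and then $x\to1$ gives $b\ge\gamma^2/(2\delta-\delta^2)=\gamma^2/(1-\gamma^2)$. □

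## 8. CONCLUSIONS

For a patient principal with a moderate budget, the optimal worst-case tradeoff can be attained with no risk of overspending. This fails for very small budgets, where single payments are too large to afford. It also fails near full optimality, where rare histories require expensive exploration.

We have not determined $\rho^*(b)$ exactly for all budgets. The limit $1/7$ comes from the requirement $a\ge1$ in our potential, and the two tradeoffs may agree well beyond it. It remains open where they separate as $\gamma\to1$, and what the sharp constant in the $\Theta(1/b)$ loss is.

Our policies apply to all martingale Markov arms, including arms with i.i.d. rewards from an unknown distribution. The examples in Section 7 use the generality of the Markov model, so hard budgets may be cheaper in the i.i.d. special case.
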